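\documentclass[conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Star Designs and the Minimum Number of Nonadaptive Symmetric Group Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{symmetric group test} reports whether the subjects in a pool are all negative, all positive, or mixed. We ask what the third outcome is worth when the tests are noise-free and nonadaptive, and each of $N$ subjects is positive independently with probability $p\le 1/2$. Among all designs with $N-D$ tests, we show that the probability of exact reconstruction is maximized by $D$ disjoint stars of pair tests of nearly equal sizes, provided that $\lfloor N/D\rfloor$ exceeds a threshold depending only on $p$. The smallest valid threshold is asymptotic to $1/(ep)$ as $p\to0$. For fixed $p$, fixed error probability and large $N$, this determines the minimum number of tests exactly; it equals $N-(1+o(1))N\ln(1/p)/\ln N$. The asymptotic formula persists as long as $p\ln N$ exceeds $(\ln 2)^2$ by a constant factor. Below that point, if $Np\to\infty$, symmetric and classical testing need the same number of tests to first order.
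\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In group testing, the positive members of a population of $N$ subjects are identified by testing pools of subjects~\cite{D43}. In the classical scheme, called asymmetric group testing (AGT), a test only reveals whether its pool contains a positive subject. A scheme is nonadaptive if all pools are chosen before any outcome is seen.

Nonadaptive AGT is well understood when the subjects are positive independently with probability $p$. Aldridge~\cite{A19} showed that for fixed $p$ not a single test can be saved: with fewer than $N$ tests, the error probability is bounded away from zero. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} found the first-order number of tests in the sparse regime, and Bay, Price and Scarlett~\cite{BPS} did so for all $p\le1/2$ with $Np\to\infty$.

Symmetric group testing (SGT) has a third outcome, which indicates that the whole pool is positive. It arises when circuits are tested in series and in parallel, and it goes back to~\cite{SKB,H84}, which to our knowledge treat only sequential procedures. Emad, Shen and Milenkovic~\cite{ESM} returned to this test and derived nonadaptive bounds and codes for a ternary scheme with few positives (see Remark~\ref{rem:models}). When positives are few, however, a pool is rarely all positive. It is therefore natural to ask how many tests the third outcome saves when positives are common, and which design saves the most. We have not found this question in the literature.

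We show that the best design uses only pools of two subjects, arranged in disjoint stars, whenever the number of subjects per saved test is large enough in terms of $p$ (Theorem~\ref{thm:exact}). The statement is exact, and the competing designs are unrestricted. For fixed $p\le1/2$ and fixed error probability, the saving is $(1+o(1))N\ln(1/p)/\ln N$ tests. We also locate the prevalence, $p\sim(\ln2)^2/\ln N$, at which this formula gives way to the one for AGT (Theorem~\ref{thm:number}).

The converses for AGT find single subjects whose status is hidden by other positives. From~\cite{A19} we borrow the use of a correlation inequality followed by averaging over pools. From~\cite{CGHL,BPS} we borrow the removal of large pools and of heavily tested subjects, and the optimization that produces $(\ln2)^2$. These ideas do not suffice for SGT, because a subject that appears in a pair test is never hidden on its own. Whole blocks of subjects must be complemented together, and the events that hide a block are not monotone. A similar failure of monotonicity is noted for threshold tests in~\cite{HMR}. We find the blocks by a submodularity argument and hide them using unbalanced two-colorings of hyperforests.

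Section~\ref{sec:model} sets up the model and analyzes star designs. Section~\ref{sec:critical} describes the structure of a smallest design that could violate our bounds. The two theorems are proved in Section~\ref{sec:bounds}. Section~\ref{sec:construction} gives a construction showing that the threshold in Theorem~\ref{thm:exact} is asymptotically sharp as $p\to0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Symmetric Group Testing with Binomial Inputs}\label{sec:model}

Let $V$ be a set of $N$ subjects, and let $\bx\in\{0,1\}^V$ have independent entries, each equal to $1$ (positive) with probability $p$. By symmetry we assume $0<p\le1/2$. We write $q=1-p$ and $\lambda=\ln(1/p)$, and $\bx_W$ for the restriction of $\bx$ to $W\subseteq V$.

\begin{defin}\label{def:model}
A \emph{design} $H$ is a list of $n$ nonempty subsets of $V$, called \emph{pools}. The outcome of a pool $T$ is $0$ if $\bx_T$ is all zero, $1$ if $\bx_T$ is all one, and $2$ otherwise. We let $P(H)$ be the largest probability with which a decoder recovers $\bx$ from the $n$ outcomes.
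\end{defin}

Randomizing the design or the decoder cannot improve on the best deterministic choice. Order binary vectors by Hamming weight, breaking ties lexicographically. The \emph{standard decoder} returns the first vector consistent with the outcomes. It is a maximum a posteriori decoder, so it attains $P(H)$.

\begin{remark}\label{rem:models}
Definition~\ref{def:model} is the test described in words, and through the circuit example, in~\cite[Sec.~II]{ESM}. The formulas of~\cite{ESM} instead add the signatures of the positives, so that the outcome is $1$ when the pool contains \emph{every positive}. For fixed $p$, that variant reduces to AGT. Complementing a pool only exchanges the outcomes $0$ and $1$, so all pools may be assumed to have size at most $N/2$. The outcome $1$ then has probability at most $q^{N/2}$.
\end{remark}

\subsection{Star Designs}

\begin{defin}
A \emph{star} of size $L\ge2$ consists of a center, $L-1$ leaves, and the $L-1$ pools formed by the center and one leaf. For $1\le D\le N/2$, the \emph{balanced star design} partitions $V$ into $D$ stars whose sizes differ by at most one. It has $N-D$ pools, and we denote its value of $P$ by $F(N,D)$.
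\end{defin}

For integers $L,\ell\ge2$, let
\begin{gather}
\varepsilon_L=qp^{L-1},\qquad g_L=-\ln(1-\varepsilon_L),\nonumber\\
b_\ell=g_\ell-g_{\ell+1},\qquad \Lambda_\ell=\ell+g_\ell/b_\ell.\label{eq:param}
\end{gather}
The sequence $g_L$ is strictly convex. Hence
\begin{equation}\label{eq:chord}
g_L\ge b_\ell(\Lambda_\ell-L),
\end{equation}
with equality if and only if $L\in\{\ell,\ell+1\}$.

\begin{prop}\label{prop:star}
If $N=\ell D+j$ with $\ell\ge2$ and $0\le j<D$, then
\begin{align}
F(N,D)&=(1-qp^{\ell-1})^{D-j}(1-qp^{\ell})^{j}\nonumber\\
&=\exp\bigl(-b_\ell(\Lambda_\ell D-N)\bigr).\label{eq:F}
\end{align}
\end{prop}

\begin{IEEEproof}
If a pool of a star has outcome $0$ or $1$, then the center is known, and so is every leaf. Otherwise, either the center is the only positive or it is the only negative. The second case has probability $\varepsilon_L\le pq^{L-1}$, so the best decoder guesses the first and succeeds with probability $1-\varepsilon_L$. Since $P$ is multiplicative over disjoint unions of designs, the first line follows. The second is the equality case of~\eqref{eq:chord}.
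\end{IEEEproof}

\subsection{Hyperforests and Zero-Error Reconstruction}

For $W\subseteq V$, let $d(W)$ be $|W|$ minus the number of pools contained in $W$. Then $d(\emptyset)=0$ and $d(V)=N-n$. Considering one pool at a time shows that $d$ is submodular:
\begin{equation}\label{eq:submod}
d(W\cup W')+d(W\cap W')\le d(W)+d(W').
\end{equation}

\begin{defin}
A design is a \emph{hyperforest} if $d(W)\ge1$ for every nonempty $W$. A coloring of $V$ with the colors $0$ and $1$ is \emph{proper} if every pool contains both colors.
\end{defin}

The second assertion below is due to Lov\'asz~\cite{L70}, and the linear-algebraic argument is Seymour's~\cite{S74}.

\begin{prop}\label{prop:color}
If $n<N$, then $P(H)<1$. Every hyperforest has a proper coloring.
\end{prop}

\begin{IEEEproof}
If $n<N$, some nonzero real vector indexed by $V$ sums to zero over every pool. Color its support $S$ by sign. Every pool meeting $S$ contains both colors within $S$, so the outcomes cannot distinguish this assignment on $S$ from its complement. In a hyperforest, the pools contained in $V\setminus S$ again form a hyperforest, and we color $V\setminus S$ by induction.
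\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Critical Designs}\label{sec:critical}

Throughout this section we fix $p$ and real numbers $\Lambda>1$ and $b>0$ with $b\Lambda\le p/2$. Guided by~\eqref{eq:F}, we study the inequality
\begin{equation}\label{eq:main}
P(H)\le e^{-b\Phi(H)},\qquad \Phi(H)=\Lambda(N-n)-N.
\end{equation}

\begin{defin}
A design $H$ is \emph{critical} if $P(H)\ge e^{-b\Phi(H)}$ and~\eqref{eq:main} holds for all designs with a smaller value of $N+n$.
\end{defin}

If~\eqref{eq:main} fails for some design, then it fails for a critical one.

\subsection{Decomposition into Blocks}

\begin{lemma}\label{lem:sparse}
In a critical design, $|W|\le\Lambda\, d(W)$ for every $W\subseteq V$, and every pool has size at most
\[
R=\frac2p\ln\frac{4}{b\Lambda}.
\]
\end{lemma}

\begin{IEEEproof}
For $W\neq\emptyset$, let $H/W$ be the design on $V\setminus W$ with pools $T\setminus W$, where $T$ ranges over the pools not contained in $W$. Once $\bx_W$ is fixed, the outcomes of $H$ are determined by those of $H/W$. So, conditionally on any value of $\bx_W$, a decoder for $H$ succeeds with probability at most $P(H/W)$. In particular $P(H)\le P(H/W)$, and criticality gives $\Phi(H/W)\le\Phi(H)$. The first claim follows from
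\[
\Phi(H/W)=\Phi(H)-\Lambda\,d(W)+|W|.
\]

Let $T$ be a pool of size $r$, and let $H-T$ be the design without this pool. Splitting according to the outcome of $T$,
\[
P(H)\le P(H-T)+2q^rP(H/T).
\]
Here $\Phi(H-T)=\Phi(H)+\Lambda$ and $\Phi(H/T)\ge\Phi(H)-\Lambda r$. By criticality,
\[
1\le e^{-b\Lambda}+2q^re^{b\Lambda r}\le 1-b\Lambda/2+2e^{-pr/2},
\]
which gives $r\le R$.
\end{IEEEproof}

A critical design is thus a hyperforest. We call the maximal sets $S$ with $d(S)=1$ its \emph{blocks}. Every singleton has $d=1$, and by~\eqref{eq:submod} so does the union of two intersecting sets with $d=1$. Hence the blocks partition $V$. By Lemma~\ref{lem:sparse}, each has size at most $\Lambda$.

A pool is \emph{crossing} if no block contains it. If there are $K$ blocks and $E$ crossing pools, then $N-n=K-E$. Therefore
\begin{equation}\label{eq:surplus}
\sum_{\text{blocks }S}(\Lambda-|S|)=\Phi(H)+\Lambda E.
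\end{equation}
Every crossing pool adds $\Lambda$ to this sum. We will show that, for suitable parameters, this outweighs the help it gives to the decoder.

\subsection{Masking a Block}

By Proposition~\ref{prop:color}, each block $S$ has a coloring that is proper for the pools inside $S$. Of this coloring and its complement, let $\xi_S$ be the one that comes later in our order. Define the events
\begin{align*}
X_S:\ &\ \bx_S=\xi_S,\\
M_S:\ &\ \text{$\bx$ takes both values on $T\setminus S$,}\\
&\ \text{for every crossing pool $T$ meeting $S$.}
\end{align*}
The event $M_S$ does not involve $\bx_S$. If both events occur, complementing $\bx$ on $S$ gives an earlier vector with the same outcomes. So the standard decoder fails on $X_S\cap M_S$. Since $\xi_S$ is not constant when $|S|\ge2$,
\begin{equation}\label{eq:XS}
\Pr(X_S)\ge\varepsilon_{|S|}\ \text{ if }|S|\ge2,\quad \Pr(X_S)=p\ \text{ if }|S|=1.
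\end{equation}

Let $\psi$ be the piecewise linear function with breakpoints at the integers and $\psi(L)=qp^{L-1}$ for $L\in\mathbb Z$. It is convex, and $\psi(s+1)=p\,\psi(s)$. For $0\le u\le q$, convexity on $[s,s+1]$ gives
\begin{equation}\label{eq:psi}
(1-u)\,\psi(s)\ge\psi(s+u/q).
\end{equation}
We use this to express the probability of $M_S$ as an increase in the size of $S$.

\begin{lemma}\label{lem:mask}
For every $0<\delta\le1/10$ there is a constant $C>0$, depending only on $\delta$, with the following property. Let
\[
\kappa=\frac{(\ln2)^2}{(1-\delta)p}+C\lambda,\qquad
\kappa'=\frac{1}{(1-\delta)ep}+C,
\]
and let $\Gamma=\Lambda(1+\Lambda R^2/\delta)^2$. Every critical design with $E$ crossing pools has a set $U\subseteq V$ and a family $\cG$ of blocks disjoint from $U$, omitting at most $3\delta E$ of all the blocks, together with numbers $0<\theta_S\le1$ and $c_S\ge0$ for $S\in\cG$, such that:
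\begin{enumerate}
\item[(a)] $\Pr(M_S\mid\bx_U=\omega)\ge\theta_S$ for every $\omega\in\{0,1\}^U$;
\item[(b)] $\theta_S\,\psi(s)\ge\psi(s+c_S)$ for every real $s$;
\item[(c)] $\sum_{S\in\cG}\ln(1/\theta_S)\le\kappa E$ and $\sum_{S\in\cG}c_S\le\kappa'E$;
\item[(d)] if $V_S$ is the set of subjects outside $U$ that lie in $S$ or in a crossing pool meeting $S$, then each $V_S$ meets at most $\Gamma$ of the sets $V_{S'}$, $S'\in\cG$, counting itself.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the set $U$.} Let $Z$ be the set of subjects that lie in more than $\Delta=\Lambda R/\delta$ crossing pools. Then $|Z|\le RE/\Delta=\delta E/\Lambda$. Among the supersets of $Z$ that minimize $d$, let $U$ be a largest one. By Lemma~\ref{lem:sparse},
\[
|U|\le\Lambda\,d(U)\le\Lambda|Z|\le\delta E,
\]
and by the choice of $U$,
\begin{equation}\label{eq:closed}
d(U')\ge d(U)+1\quad\text{whenever }U'\supsetneq U.
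\end{equation}
If a block $S$ meets $U$, then~\eqref{eq:submod} gives $d(U\cup S)\le d(U)$, so $S\subseteq U$. Thus $U$ is a union of at most $\delta E$ blocks. For a block $S$ outside $U$ we have $|V_S|\le\Lambda(1+\Delta R)$, and each subject lies in at most $1+\Delta R$ of these sets. This proves~(d).

\emph{Step 2: the family $\cG$.} Let $S$ be a block outside $U$, and let $\cT_S$ be the list of crossing pools meeting $S$. For $T\in\cT_S$, put $A_T=T\setminus(S\cup U)$ and $a_T=|A_T|$; both depend on $S$. For $W\subseteq V\setminus(S\cup U)$ we claim that
\begin{equation}\label{eq:hall1}
\#\{T\in\cT_S: A_T\subseteq W\}\le|W|,
\end{equation}
and, if $W\ne\emptyset$, that
\begin{equation}\label{eq:hall2}
\#\{T\in\cT_S: A_T\subseteq W,\ T\cap U=\emptyset\}\le|W|-1.
\end{equation}
If $k$ is the count in~\eqref{eq:hall1}, then $d(U\cup S\cup W)\le d(U)+1+|W|-k$, and~\eqref{eq:closed} gives $k\le|W|$. If $k$ is the count in~\eqref{eq:hall2}, then $d(S\cup W)\le1+|W|-k$, while $d(S\cup W)\ge2$ by the maximality of $S$. This proves both claims. Taking $W=\emptyset$ in~\eqref{eq:hall1} shows that $a_T\ge1$.

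If a crossing pool $T$ meets $k$ blocks outside $U$, then $k\le a_T+1$ for each of them. Consequently, for every function $f\ge0$,
\begin{equation}\label{eq:average}
\sum_{S\cap U=\emptyset}\ \sum_{T\in\cT_S}f(a_T)\le E\,\sup_{a\ge1}\,(a+1)f(a).
\end{equation}
Let $\cG$ consist of the blocks $S$ outside $U$ with
\begin{equation}\label{eq:harmonic}
\sum_{T\in\cT_S}1/a_T\le1/\delta.
\end{equation}
By~\eqref{eq:average} with $f(a)=1/a$, at most $2\delta E$ blocks outside $U$ violate~\eqref{eq:harmonic}. So $\cG$ omits at most $3\delta E$ blocks.

\emph{Step 3: a proper coloring.} Fix $S\in\cG$ and $\omega\in\{0,1\}^U$, and introduce two new symbols $z_0,z_1$. For $T\in\cT_S$ disjoint from $U$, let $A_T^+=A_T$. For the other $T\in\cT_S$, let $A_T^+=A_T\cup\{z_i\}$, where $i$ is one value that $\omega$ takes on $T\cap U$.

The sets $A_T^+$, together with $\{z_0,z_1\}$, form a hyperforest. Indeed, the required inequality is~\eqref{eq:hall2} for sets containing neither symbol, and it follows from~\eqref{eq:hall1} for sets containing one or both. By Proposition~\ref{prop:color} there is a proper coloring $\sigma_0$. After exchanging the colors if necessary, $\sigma_0(z_i)=i$.

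\emph{Step 4: making the color $0$ rare on large sets.} Choose integers $r_1\le r_2$, depending only on $\delta$, such that
\[
\delta a\ge4\quad\text{and}\quad 2e^{-\delta^2a/32}<\delta/a\quad\text{for all }a\ge r_1,
\]
and such that $\frac{\delta}{16}\sum_{r=r_1}^{r_2}\frac1{r+1}>\frac1\delta$. Let $m(r)$ be the number of $T\in\cT_S$ with $a_T\le r$. Since
\[
\sum_{r\ge1}\frac{m(r)}{r(r+1)}=\sum_{T\in\cT_S}\frac1{a_T}\le\frac1\delta,
\]
there is an integer $r\in[r_1,r_2]$ with $m(r)\le\delta r/16$.

For every $T$ with $a_T\le r$, freeze two elements of $A_T^+$ that have different colors under $\sigma_0$. At most $\delta r/8$ subjects are frozen. Next, color the subjects outside $S\cup U$ independently, using the color $0$ with probability $\delta/2$. By Hoeffding's inequality, the number of zeros in $A_T$ differs from $\delta a_T/2$ by more than $\delta a_T/8$ with probability at most $2e^{-\delta^2a_T/32}$. This is less than $\delta/a_T$ when $a_T>r$. By~\eqref{eq:harmonic} and the union bound, some coloring has no such deviation for any $T$ with $a_T>r$.

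Take such a coloring, and give the frozen subjects and $z_0,z_1$ their colors under $\sigma_0$. In the resulting coloring $\sigma$, every $A_T$ with $a_T>r$ has between $\delta a_T/4$ and $3\delta a_T/4$ zeros. In particular, every $A_T^+$ contains both colors.

\emph{Step 5: proof of (a) and (b).} For each $T\in\cT_S$ and each color $i$ that $\sigma$ uses on $A_T$, let $G_{T,i}$ be the event that $x_v=i$ for some $v\in A_T$ with $\sigma(v)=i$. If $\bx_U=\omega$ and all these events occur, then $M_S$ occurs.

The events $G_{T,1}$ are increasing and involve only subjects of color $1$. The events $G_{T,0}$ are decreasing and involve only subjects of color $0$. The two families are therefore independent of each other and of $\bx_U$. Within each family we apply Harris's inequality~\cite{H60}: under a product measure, the probability of an intersection of events that are all increasing, or all decreasing, is at least the product of their probabilities.

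For $a\le r_2$ let $u_0(a)=u_1(a)=q$, and for $a>r_2$ let
\[
u_0(a)=2^{-\delta a/4},\qquad u_1(a)=q^{(1-\delta)a}.
\]
Then $u_i(a)\le q$ and $\Pr(G_{T,i})\ge1-u_i(a_T)$. Hence (a) holds, and by~\eqref{eq:psi} so does (b), with
\[
\theta_S=\prod_{T\in\cT_S}\prod_{i=0}^1\bigl(1-u_i(a_T)\bigr),\quad
c_S=\sum_{T\in\cT_S}\sum_{i=0}^1\frac{u_i(a_T)}{q}.
\]
These numbers do not depend on $\omega$.

\emph{Step 6: proof of (c).} We apply~\eqref{eq:average} to $f=-\ln(1-u_0)-\ln(1-u_1)$ and to $f=(u_0+u_1)/q$. The values $a\le r_2$, and the terms involving $u_0$, contribute $O_\delta(\lambda)$ to the first supremum and $O_\delta(1)$ to the second.

For $a>r_2$, write $u=u_1(a)$. Then $a\le\ln(1/u)/((1-\delta)p)$ and $-\ln(1-u)\le\lambda$. Since $\ln u\,\ln(1-u)\le(\ln2)^2$ on $(0,1)$,
\[
-(a+1)\ln(1-u)\le\frac{(\ln2)^2}{(1-\delta)p}+\lambda.
\]
Finally, with $y=(1-\delta)a-1\ge0$,
\[
(a+1)\frac uq\le\Bigl(\frac{y}{1-\delta}+3\Bigr)e^{-py}\le\frac1{(1-\delta)ep}+3.
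\]
This proves (c) for a suitable $C$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds for Arbitrary Designs}\label{sec:bounds}

\subsection{Bounds on the Probability of Reconstruction}

We first prove~\eqref{eq:main} with the parameters in~\eqref{eq:param}.

\begin{theorem}[Optimal Design]\label{thm:exact}
For every $\gamma>0$ there is a constant $\ell_1(\gamma)$ with the following property. Let $0<p\le1/2$ and $D\ge1$, and suppose that
\[
\ell=\lfloor N/D\rfloor\ge\max\Bigl\{\ell_1(\gamma),\ \frac{1+\gamma}{ep}\Bigr\}.
\]
Then every design $H$ with $N$ subjects and $N-D$ pools satisfies $P(H)\le F(N,D)$. If $p<1/2$, equality holds only for the balanced star design, up to relabeling.
\end{theorem}

\begin{IEEEproof}
Choose $0<\delta\le1/10$ with $(1-\delta)(1-5\delta)(1+\gamma)\ge1$. Asymptotic notation in this proof refers to $\ell\to\infty$ with $\gamma$ fixed. It is uniform in the design and in $p\in[(1+\gamma)/(e\ell),1/2]$.

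Take $b=b_\ell$ and $\Lambda=\Lambda_\ell$. Convexity of $-\ln(1-t)$ gives $g_{\ell+1}\le pg_\ell$, so $qg_\ell\le b\le g_\ell$. It follows that
\[
\ell+1\le\Lambda\le\ell+2,\quad p^{\ell+1}\le b\le p^{\ell-1},\quad \varepsilon_\ell\le2b.
\]
Thus $b\Lambda\le p/2$ for large $\ell$. Since $1/p\le e\ell$, both $R$ and $\Gamma$ are bounded by polynomials in $\ell$. Moreover,
\[
\kappa'\le(1-5\delta+o(1))\Lambda,\qquad \kappa/\lambda=o(\ell).
\]
For the last estimate, note that $1/(p\lambda)$ is $O(\sqrt\ell)$ if $1/p\le\sqrt\ell$, and $O(\ell/\ln\ell)$ otherwise.

Let $H$ be a critical design, with any numbers of subjects and pools, and write $\Phi=\Phi(H)$. We claim that
\begin{equation}\label{eq:gain}
-\ln P(H)\ge b\Phi+(2\delta-o(1))\,b\Lambda E.
\end{equation}
Apply Lemma~\ref{lem:mask}, and let $\cG'$ consist of the blocks $S\in\cG$ with $\theta_S\ge p^{\ell/4}$. By (c), this removes at most $4\kappa E/(\lambda\ell)=o(1)E$ blocks. By~\eqref{eq:surplus} and (c),
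\begin{equation}\label{eq:budget}
\sum_{S\in\cG'}(\Lambda-|S|-c_S)\ge\Phi+(2\delta-o(1))\Lambda E.
\end{equation}
Fix $\omega$, and condition on $\bx_U=\omega$ until~\eqref{eq:gain} is proved. The event $X_S\cap M_S$ then depends only on $\bx_{V_S}$.

Call a block \emph{isolated} if it meets no crossing pool. For an isolated block $S$, the event $M_S$ is certain, and $V_S=S$ is disjoint from every other $V_{S'}$. By~\eqref{eq:chord}, \eqref{eq:XS} and $p>b\Lambda$,
\begin{equation}\label{eq:isolated}
-\ln\bigl(1-\Pr(X_S)\bigr)\ge b(\Lambda-|S|),
\end{equation}
and the inequality is strict unless $|S|\in\{\ell,\ell+1\}$.

Let $\cG''$ be the family of non-isolated blocks in $\cG'$, so that $|\cG''|\le RE$. For $S\in\cG''$ define
\[
\pi_S=\max\{0,\ b(\Lambda-|S|-c_S)-4b^2\Lambda\}\le b\Lambda.
\]
We check that $\Pr(X_S)\theta_S\ge\pi_S$. If $|S|=1$, then $\Pr(X_S)\theta_S\ge p^{1+\ell/4}\ge b\Lambda$ for large $\ell$. Otherwise put $s=|S|+c_S$; we may assume that $s\le\Lambda$. By (b) and the convexity of $\psi$,
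\[
\Pr(X_S)\theta_S\ge\psi(s)\ge\varepsilon_\ell+(\ell-s)(\varepsilon_\ell-\varepsilon_{\ell+1}).
\]
Replacing $\varepsilon$ by $g$ on the right gives $b(\Lambda-s)$. As $0\le g_L-\varepsilon_L\le\varepsilon_L^2$, this changes the value by at most $(1+|\ell-s|)\varepsilon_\ell^2\le4b^2\Lambda$, as required.

For each $S\in\cG''$, toss an independent coin that shows heads with probability $\tau_S=\pi_S/\Pr(X_S\cap M_S)\le1$. Let $B_S$ be the event that $X_S\cap M_S$ occurs and the coin shows heads. Then $\Pr(B_S)=\pi_S$. For $S\ne S'$, the events $X_S$ and $X_{S'}$ are independent, so
\begin{align*}
\Pr(B_S\cap B_{S'})&\le\tau_S\Pr(X_S)\,\tau_{S'}\Pr(X_{S'})\\
&\le\frac{\pi_S\pi_{S'}}{\theta_S\theta_{S'}}\le(b\Lambda)^2p^{-\ell/2}.
\end{align*}
We now use Janson's form of Suen's inequality.

\begin{lemma}[\cite{J98}]
Let finitely many events $B_i$ be indexed by the vertices of a graph. Suppose that any two disjoint subfamilies with no edge between them are independent. Then the probability that no $B_i$ occurs is at most
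\[
\exp\Bigl(-\sum_i\Pr(B_i)+e^{2\beta}\sum_{\text{edges }\{i,j\}}\Pr(B_i\cap B_j)\Bigr),
\]
where $\beta=\max_i\sum_{j\sim i}\Pr(B_j)$.
\end{lemma}

Join distinct $S,S'\in\cG''$ if $V_S$ meets $V_{S'}$. By (d), $\beta\le\Gamma b\Lambda=o(1)$, and there are at most $\Gamma RE$ edges. The sum over edges is at most $\Gamma RE(b\Lambda)^2p^{-\ell/2}$. The corrections $4b^2\Lambda$ in the numbers $\pi_S$ total at most $4b^2\Lambda RE$. Both quantities are $o(1)\,b\Lambda E$, because $bp^{-\ell/2}\le2^{1-\ell/2}$. Hence the probability that no $B_S$ occurs is at most
\[
\exp\Bigl(-b\sum_{S\in\cG''}(\Lambda-|S|-c_S)+o(1)\,b\Lambda E\Bigr).
\]
If the standard decoder succeeds, then no $B_S$ occurs, and neither does $X_S$ for any isolated $S\in\cG'$. We multiply the last bound by the independent factors bounded in~\eqref{eq:isolated}, apply~\eqref{eq:budget}, and average over $\omega$. This proves~\eqref{eq:gain}.

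For large $\ell$, it follows that every critical design has $E=0$ and satisfies~\eqref{eq:main}. Hence~\eqref{eq:main} holds for all designs. By~\eqref{eq:F}, this is the inequality $P(H)\le F(N,D)$.

Suppose now that $P(H)=F(N,D)$ and $p<1/2$. Then $H$ is critical, so it is the disjoint union of $D$ blocks. By~\eqref{eq:isolated}, each block has a size $L\in\{\ell,\ell+1\}$ and optimal error probability exactly $\varepsilon_L$. All proper colorings of a block produce the same outcomes. Each has probability at least $\varepsilon_L$, with equality only if it has a single zero. So the block has exactly two proper colorings, which are complementary, and one of them has a single zero, at a subject $v$. Every pool of the block therefore contains $v$. If $\{v,w\}$ were not a pool for some other subject $w$ of the block, the coloring with zeros exactly at $v$ and $w$ would be a third proper coloring. The block has only $L-1$ pools, so it is a star.
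\end{IEEEproof}

\subsection{Bounds on the Number of Tests}

For $0<\eta<1$, let $n_{\mathrm S}=n_{\mathrm S}(N,p,\eta)$ be the smallest number of pools in a design with $P(H)\ge1-\eta$.

\begin{cor}
For fixed $p$ and $\eta$, and all sufficiently large $N$,
\[
n_{\mathrm S}=N-\max\{D\le N/2:\ F(N,D)\ge1-\eta\}.
\]
\end{cor}

\begin{IEEEproof}
Fix an integer $\ell$ large enough for Theorem~\ref{thm:exact}, and let $D_0=\lfloor N/\ell\rfloor$. The theorem applies to every $D\le D_0$, and $F(N,D_0)\to0$. Adding pools cannot decrease $P$, so for large $N$ no design with $D\ge D_0$ reaches $1-\eta$.
\end{IEEEproof}

We next let $p=p(N)\le1/2$ vary, subject to $Np\to\infty$. Define
\[
n_{\mathrm A}=Np\,\max\Bigl\{\frac{\ln(1/p)}{\ln2},\ \frac{\ln(Np)}{(\ln2)^2}\Bigr\}.
\]
By~\cite[Thm.~2.1]{BPS}, nonadaptive AGT can succeed with probability tending to one using $(1+o(1))\min\{n_{\mathrm A},N\}$ tests, and it needs $(1-o(1))\min\{n_{\mathrm A},N\}$ tests to succeed with probability bounded away from zero.

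\begin{theorem}[Number of Tests]\label{thm:number}
Fix $0<\eta<1$, and let $N\to\infty$ with $p\le1/2$ and $Np\to\infty$.
\begin{enumerate}
\item[(i)] If $\liminf n_{\mathrm A}/N>1$, that is, if $\liminf p\ln N>(\ln2)^2$, then
\[
n_{\mathrm S}=N-(1+o(1))\frac{N\ln(1/p)}{\ln N}.
\]
\item[(ii)] If $\limsup n_{\mathrm A}/N\le1$, then $n_{\mathrm S}=(1+o(1))\,n_{\mathrm A}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the upper bound in (i), let $L=\lceil(\ln N)/\lambda\rceil+1$, which tends to infinity. The balanced star design with $D=\lfloor N/L\rfloor$ fails with probability at most $Dp^{L-1}\le1/L$. The upper bound in (ii) follows from~\cite{BPS}, since a symmetric outcome determines the asymmetric one. The lower bounds rest on a second instance of~\eqref{eq:main}.

\begin{lemma}\label{lem:weak}
With the assumptions and notation of Section~\ref{sec:critical}, let
\[
Q=\max\Bigl\{\Lambda\lambda,\ \lambda+\frac{\kappa(1-1/\Lambda)}{1-3\delta}\Bigr\}.
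\]
If $b\Lambda\Gamma\le e^{-Q}$, then~\eqref{eq:main} holds for all designs.
\end{lemma}

To prove the lemma, suppose that a critical design violates~\eqref{eq:main}. Then $\Phi>0$. Put $t=(1-3\delta)\Lambda/\kappa$. By~\eqref{eq:surplus} and Lemma~\ref{lem:mask},
\[
\sum_{S\in\cG}\bigl(\Lambda-|S|-t\ln(1/\theta_S)\bigr)\ge\Phi.
\]
So at least $\Phi/\Lambda$ terms are positive. For the corresponding blocks, $\Pr(X_S)\ge p^{|S|}$ gives
\[
-\ln\bigl(\Pr(X_S)\theta_S\bigr)\le\lambda|S|+(\Lambda-|S|)/t\le Q,
\]
since the middle expression is affine in $|S|\in[1,\Lambda]$. By (d), we can greedily select at least $\Phi/(\Lambda\Gamma)$ of these blocks with disjoint sets $V_S$. Given $\bx_U$, their events $X_S\cap M_S$ are independent. Hence
\[
P(H)\le\exp\bigl(-e^{-Q}\Phi/(\Lambda\Gamma)\bigr)\le e^{-b\Phi}.
\]
This contradiction proves the lemma.

By passing to subsequences, we may assume that either $\lambda=o(\ln N)$, or $p\le N^{-c}$ for a constant $c>0$.

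Suppose first that $\lambda=o(\ln N)$. Then $n_{\mathrm A}\sim\rho N$, where $\rho=p\ln N/(\ln2)^2$. Fix a small $\alpha>0$. In case (i), take $\alpha$ so small that $1/\rho\le1-\alpha$ for large $N$, and put $\Lambda=(1-\alpha)(\ln N)/\lambda$. In case (ii), define $\Lambda$ by $1-1/\Lambda=(1-\alpha)\rho$; then $\Lambda$ is bounded. In both cases, for large $N$, we have $\Lambda>1$,
\[
\Lambda\lambda\le(1-\alpha)\ln N,\qquad (1-1/\Lambda)/\rho\le1-\alpha.
\]
Choose $\delta$ with $1-\alpha<(1-\alpha/2)(1-\delta)(1-3\delta)$. Since $\kappa=\ln N/((1-\delta)\rho)+o(\ln N)$, we obtain $Q\le(1-\alpha/2)\ln N$ for large $N$.

Take $b=N^{-1+\alpha/4}$. Then $b\Lambda\le p/2$, and $\Lambda$, $R$ and $\Gamma$ are all $N^{o(1)}$, so Lemma~\ref{lem:weak} applies. A design with $P(H)\ge1-\eta$ therefore has $\Phi(H)=O(1/b)$, that is,
\[
N-n\le N/\Lambda+O(N^{1-\alpha/4}).
\]
The last term is negligible compared with both $N\lambda/\ln N$ and $\rho N=N^{1-o(1)}$. Letting $\alpha\to0$ gives both lower bounds.

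Suppose next that $p\le N^{-c}$. Then we are in case (ii), and $n_{\mathrm S}=o(N)$. In a design attaining $n_{\mathrm S}$, let $W$ be the union of the pools of size less than $2/c$, so that $|W|=o(N)$. With probability at least $1-1/N$, none of the other pools is all positive. In that case all outcomes are determined by $\bx_W$ and by the asymmetric outcomes of the sets $T\setminus W$. A decoder that samples $\bx_W$ itself therefore solves AGT on $V\setminus W$, with at most $n_{\mathrm S}$ tests and success probability at least $1-\eta-1/N$. The converse in~\cite{BPS} gives $n_{\mathrm S}\ge(1-o(1))n_{\mathrm A}$.
\end{IEEEproof}

\begin{remark}
For fixed $p$ and sufficiently small fixed $\eta$, AGT needs exactly $N$ tests~\cite{A19}. By Proposition~\ref{prop:color}, so does SGT with zero error. The saving in Theorem~\ref{thm:number}(i) thus requires both the third outcome and a nonzero error probability, although the latter may tend to zero.
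\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of Designs that Outperform Small Stars}\label{sec:construction}

When the stars are small compared with $1/p$, it can be better to use one more star and to spend the freed test on a pool of centers.

\begin{prop}\label{prop:sharp}
Let $0<\gamma<1$, let $p$ be sufficiently small in terms of $\gamma$, and let $\ell$ be an integer with $3\le\ell\le(1-\gamma)/(ep)$. Then there are arbitrarily large $N$ and $D$ with $\lfloor N/D\rfloor=\ell$ for which some design $H$ with $N-D$ pools has $P(H)>F(N,D)$.
\end{prop}

\begin{IEEEproof}
Let $k=\lceil1/p\rceil$ and $\varepsilon=\varepsilon_\ell\le p^2$. Asymptotic notation refers to $p\to0$. Let $H$ consist of $k$ disjoint stars of size $\ell$ and one further pool containing their $k$ centers. Then $N=k\ell$ and $D=k-1$. Since $\ell<k-1$, we have $\lfloor N/D\rfloor=\ell$.

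If the extra pool has outcome $0$, then all centers, and hence all subjects, are known. Otherwise we decode each star as in Proposition~\ref{prop:star}. This succeeds if all centers are negative, and also if no star has its center as its only negative. Therefore
\begin{align*}
P(H)&\ge(1-\varepsilon)^k+q^k-(q-\varepsilon)^k\\
&\ge(1-\varepsilon)^k\bigl(1+k\varepsilon(q-\varepsilon)^{k-1}\bigr)\\
&=(1-\varepsilon)^k\Bigl(1+(1+o(1))\frac{\varepsilon}{ep}\Bigr).
\end{align*}
On the other hand, $b_\ell\Lambda_\ell\le(\ell+1)g_\ell=o(1)$, so~\eqref{eq:F} gives
\begin{align*}
F(N,D)&=(1-\varepsilon)^ke^{b_\ell\Lambda_\ell}\\
&\le(1-\varepsilon)^k\Bigl(1+(1-\gamma+o(1))\frac{\varepsilon}{ep}\Bigr).
\end{align*}
Thus $P(H)>F(N,D)$. Adjoining any number of disjoint stars of size $\ell$ multiplies both sides by the same factor and preserves $\lfloor N/D\rfloor$.
\end{IEEEproof}

Let $\ell_0(p)$ be the least integer $\ell_0\ge2$ such that the balanced star design is optimal whenever $\lfloor N/D\rfloor\ge\ell_0$. Theorem~\ref{thm:exact} shows that $\ell_0(p)$ is finite for every $p\le1/2$. Together with Proposition~\ref{prop:sharp}, it gives
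\[
\ell_0(p)=\frac{1+o(1)}{ep}\qquad\text{as }p\to0.
\]
The constant $\ell_1(\gamma)$ produced by our proof is large, and we do not determine $\ell_0(p)$ for any particular $p$. For instance, we do not know whether $\ell_0(1/2)=2$.

\end{document}
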